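# A Short Proof of the Regret Bound for Reinforcement Learning from Multi-Source Imperfect Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning from human feedback (RLHF) often draws labels from several sources, none of which agrees exactly with the intended objective. Shi, Liang, Shroff and Swami (2026) let each of $M$ sources deviate from an ideal oracle by a total of $\omega$ over $K$ episodes. They state a regret bound of $\tilde O(\sqrt{K/M}+\omega)$ plus the cost of learning the transitions. We give a short, self-contained proof that this bound is attainable under general function approximation. The idea is to compare candidate models by squared loss after clipping the difference of their predictions at one fixed level. One martingale inequality and one pigeonhole count then replace adaptive weights, bonuses and subsampling. Two terms of the original bound also disappear. Our guarantee is for this simpler algorithm. Counterexamples show that the printed algorithm and statement need correction.

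## 1 Introduction

RLHF trains a policy from comparisons between trajectories. Asking $M$ sources about the same comparison reduces noise, but it does not reduce a bias that they share. Shi et al. (2026) model this bias by a cumulative budget $\omega$. Their most general theorem (their Section 5.3.2) states that, with probability $1-2\delta$, their algorithm RL-MSIP has regret

$$
\tilde O\Big(\sqrt{d_TK\log(N_T/\delta)/M}+\omega(d_T+d_P)+\sqrt{d_PHK\log(N_P/\delta)}+HK\epsilon\Big). \tag{1}
$$

Here $H$ is the horizon and $\epsilon$ is a subsampling accuracy. The comparison and transition classes have eluder dimensions $d_T,d_P$ and covering numbers $N_T,N_P$.

The difficulty is to make $\omega$ enter additively. In least squares, the bias of a label is multiplied by the difference of two predictions, which can be of order one. The established remedy downweights uncertain samples, and every later step must then handle recursively defined weights. We clip the difference of predictions instead. Our contributions are the following.

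- **A short proof.** One lemma controls both comparison errors and transition errors, and a telescoping identity converts these errors into regret. The proof of the general theorem cites only Hoeffding's lemma and Ville's inequality.
- **A smaller bound.** The terms $\omega d_P$ and $HK\epsilon$ are removed. In the linear case, the transition term improves from $H\tilde d_P^{3/2}\sqrt K$ to $H\tilde d_P\sqrt K$.
- **Necessary corrections.** The theorem cannot be proved verbatim. RL-MSIP as printed can have linear regret, so we prove the bound for a different algorithm. For any algorithm, value functions must be arguments of the transition class, as they are in the original proof. An additive $d_T$ is also needed when $\omega<1$ and $M$ is very large. Finally, the linear specialization needs a lower bound on the slope of the link.

Sections 3 and 4 give the model and the algorithm, and Section 5 states the results. The main proof is Appendix B, which is independent of the other appendices.

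## 2 Related Work

**Preference-based RL.** Chen et al. (2022) treat one perfect source under general function approximation. Value-targeted transition learning with optimism over models comes from Ayoub et al. (2020). Our Lemma 7 is the standard simulation identity, written for a pair of trajectories.

**Robustness through uncertainty weights.** He et al. (2022) obtain additive corruption terms for linear bandits by weighted regression. Ye et al. (2023) extend this to bounded eluder dimension, with the dependence on dimension and budget that we obtain. Shi et al. follow this route, and Ni and Lai (2026) also use weights for corrupted human feedback. The shortest earlier route to (1) that we know combines Ye et al. with Chen et al. It needs a weighted regression inequality, nested confidence sets, and a multiscale lemma bounding weighted uncertainty by the eluder dimension. Our proof needs none of these.

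**Robustness through clipping.** Clipped tests go back to Huber (1965). Audibert and Catoni (2011) and Baraud et al. (2017) build estimators from robust pairwise comparisons, and Ye et al. (2025) combine such an estimator with weights for heavy-tailed bandits. The closest precedent is Wei et al. (2022), who adapt the clipped confidence sets of Zhang et al. (2021) to corruption. They test all directions at all dyadic clipping levels, and obtain $\tilde O(d^{4.5}\sqrt K+d^4\omega)$ for linear contextual bandits. What we add is an antisymmetric statistic for which one level suffices and which gives the rate of Ye et al. (2023) for general classes.

**Eluder counting.** Our count adapts the pigeonhole argument of Russo and Van Roy (2013), with episodes handled as in Osband and Van Roy (2014). Related summations appear in Liu et al. (2022) and Pacchiano (2024). We prove the version we need.

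## 3 Problem Formulation

Throughout, $K\ge2$, $\delta\in(0,1)$, and $\tilde O$ hides logarithmic factors. An episodic MDP has a fixed initial state, a kernel $P^*\in\mathcal P$, and a reward $R^*\in\mathcal R$ on trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$. The classes $\mathcal P,\mathcal R$ and a link $\sigma:\mathbb R\to[0,1]$ are known. Write
$$q_R(\tau,\tau_0)=\sigma\big(R(\tau)-R(\tau_0)\big),\qquad q^*=q_{R^*}.$$
In episode $k$ the learner chooses a history-dependent policy $\pi_k\in\Pi$. It observes a rollout $\tau_k$ of $\pi_k$ and an independent rollout $\tau_{k,0}$ of a known reference policy $\pi_0$.

### 3.1 Multi-Source Imperfect Preference Feedback

The learner then receives labels $y_k^1,\dots,y_k^M$. Given the past and the current pair, these are independent Bernoulli variables with means $p_k^m$. The means may depend arbitrarily on the past and the pair, provided that almost surely

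$$
\sum_{k=1}^K\big|p_k^m-q^*(\tau_k,\tau_{k,0})\big|\le\omega\qquad\text{for every }m. \tag{2}
$$

### 3.2 Performance Metric

Let $L(\pi,q,P)$ be the mean of $q(\tau,\tau_0)$ for independent rollouts of $\pi$ and $\pi_0$ under $P$. Set
$$L^\pi=L(\pi,q^*,P^*),\qquad L^*=\sup_\pi L^\pi,\qquad \operatorname{Reg}(K)=\sum_{k=1}^K(L^*-L^{\pi_k}).$$

### 3.3 Function Classes

Generate $\tau$ and then $\tau_0$, and number their $J=2H-2$ transitions consecutively. Suppose that transition $j$ leaves $(s,a)$ at stage $h$. For a triple $(\pi,q,P)$, define the *continuation value* $V_j(s')$ as follows. Fix everything generated so far, send this transition to $s'$, generate the rest using $P,\pi,\pi_0$, and take the mean of $q(\tau,\tau_0)$. We call $x_j=(h,s,a,V_j)$ the $j$th *probe* of the triple.

Let $\mathcal V_{h+1}\subseteq[0,1]^{\mathcal S}$ contain the stage-$h$ continuation values of all candidate triples. The simulation step of Shi et al. also needs this, and Chen et al. take all of $[0,1]^{\mathcal S}$. Define
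$$\mathcal F_T=\{q_R:R\in\mathcal R\},\qquad \mathcal F_P=\{f_P:P\in\mathcal P\},\qquad f_P(h,s,a,V)=\langle P_h(\cdot\mid s,a),V\rangle,$$
where $V\in\mathcal V_{h+1}$. Thus $V$ is an argument of $f_P$, as in Chen et al. and in Appendix D.3 of Shi et al.

A point $x$ is *$u$-independent* of $x_1,\dots,x_n$ for a class $\mathcal F$ if some $g\in\Delta\mathcal F=\{f-f':f,f'\in\mathcal F\}$ has $\sum_i g(x_i)^2\le u^2$ and $|g(x)|>u$. The *eluder dimension* $\dim_E(\mathcal F,\gamma)$ is the greatest length of a sequence in which, for some common $u\ge\gamma$, each point is $u$-independent of its predecessors.

Let $d_T=\max\{1,\dim_E(\Delta\mathcal F_T,1/K)\}$, and let $N_T$ be the sup-norm covering number of $\Delta\mathcal F_T$ at radius $1/K$. Define $d_P,N_P$ likewise.

## 4 Algorithm Design

A translate of $\mathcal F_T$ lies in $\Delta\mathcal F_T$. Hence $\dim_E(\mathcal F_T,1/K)\le d_T$, and $\mathcal F_T$ is covered by $N_T$ balls of radius $1/K$. Choosing one member from each ball that meets it gives a $2/K$-net $\mathcal Q^\circ\subseteq\mathcal F_T$. In the same way, choose $\mathcal P^\circ\subseteq\mathcal P$ of size at most $N_P$ whose functions $f_P$ form a $2/K$-net of $\mathcal F_P$.

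**The clipped test.** Consider a stream of samples $(x_i,y_i)$ arriving in $K$ batches of size $b$. Let $\mathcal F$ be a class of at most $N$ functions into $[0,1]$, and let $d\ge\max\{1,\dim_E(\mathcal F,1/K)\}$. Given a noise precision $\mu$ and a bias budget $W$, set
$$
\iota=\log\frac{2N}{\delta},\qquad \alpha=\frac1K+\sqrt{\frac{d\iota\log K}{bK\mu}},\qquad \beta=\frac{\iota}{\mu}+2\alpha W.
$$
Let $\psi(z)=\max\{-\alpha,\min\{z,\alpha\}\}$. Before batch $k$, define

$$
\begin{aligned}
S_k(f,f')&=\sum_{i\le b(k-1)}\psi\big(f(x_i)-f'(x_i)\big)\,\big(f(x_i)+f'(x_i)-2y_i\big),\\
\mathcal C_k&=\{f\in\mathcal F: S_k(f,f')\le\beta\text{ for all }f'\in\mathcal F\}.
\end{aligned}\tag{3}
$$

Without clipping, $S_k(f,f')$ would be the squared loss of $f$ minus that of $f'$. Clipping preserves the identity $S_k(f,f')=-S_k(f',f)$. It also ensures that a total bias of $W$ moves $S_k$ by at most $2\alpha W$.

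We apply the test to two streams.

| | Comparisons | Transitions |
|---|---|---|
| Class $\mathcal F$ | $\mathcal Q^\circ$ | $\{f_P:P\in\mathcal P^\circ\}$ |
| Inputs in episode $k$ | $(\tau_k,\tau_{k,0})$ | the probes $x_{k,1},\dots,x_{k,J}$ of $(\pi_k,q_k,P_k)$ |
| Response | $\frac1M\sum_m y_k^m$ | the probe's $V$ at the observed next state |
| $(d,N,b,\mu,W)$ | $(d_T,N_T,1,M,\omega+2)$ | $(d_P,N_P,J,1,2J)$ |

**Algorithm 1.** In each episode $k=1,\dots,K$:

- **Step 1: Comparison learning.** Let $\mathcal Q_k\subseteq\mathcal Q^\circ$ be the set (3) for the comparison stream.
- **Step 2: Transition learning.** Let $\mathcal P_k\subseteq\mathcal P^\circ$ be the kernels that pass (3) on the transition stream.
- **Step 3: Optimistic planning.** Choose $(\pi_k,q_k,P_k)$ to maximize $L$ over $\Pi\times\mathcal Q_k\times\mathcal P_k$. Run $\pi_k$ and $\pi_0$, and append the new samples to both streams.

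An empty confidence set is replaced by the whole net. If $P^*$ is known or $H=1$, we omit the transition stream and plan in the true dynamics. Like Shi et al., we assume an exact planning oracle.

## 5 Theoretical Results

### 5.1 Counterexamples to the Printed Statement

**Proposition 1.** *Take $\omega=0$ and $\delta=\epsilon=1/K$. In each case below there are instances on which the bound stated by Shi et al. is $\tilde O(\sqrt K)$, but the expected regret is at least $K/10$:*

- *(a) for RL-MSIP as printed, with a suitable rule for breaking ties;*
- *(b) for any algorithm, if $\mathcal F_P$ consists of functions of $(h,s,a)$ indexed by $(P,V)$, as displayed in their Section 5.3;*
- *(c) for any algorithm, with our definitions, if $M=K^2$;*
- *(d) for any algorithm in the linear model, if the link may be flat on an interval.*

Since $\operatorname{Reg}(K)\le K$, each case contradicts the corresponding high-probability bound. Appendix A gives the instances.

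### 5.2 Upper Bounds Under Linear Function Approximation

Let $R(\tau)=\langle\phi_R(\tau),\theta\rangle$ in dimension $\tilde d_T$, with $\|\phi_R\|_2\le1$ and $\|\theta\|_2\le B_R$. Let $P_h(s'\mid s,a)=\langle\phi_P(s,a,s'),\theta_h\rangle$ in dimension $\tilde d_P$, with $\|\theta_h\|_2\le B_P$ and $\|\sum_{s'}\phi_P(s,a,s')V(s')\|_2\le1$ for $V\in\mathcal V_{h+1}$.

Assume that $0<\kappa\le\sigma'\le L_\sigma$ on $[-2B_R,2B_R]$, and treat $L_\sigma/\kappa$ as a constant. The eluder estimate invoked by Shi et al. requires this condition.

**Theorem 2 (Known transitions).** *With probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\operatorname{Reg}(K)\le\tilde O\big(\tilde d_T\sqrt{K/M}+(1+\omega)\tilde d_T\big).$$

**Theorem 3 (Unknown transitions).** *With probability at least $1-2\delta$, Algorithm 1 with one transition stream per stage satisfies*
$$\operatorname{Reg}(K)\le\tilde O\big(\tilde d_T\sqrt{K/M}+(1+\omega)\tilde d_T+H\tilde d_P\sqrt K\big).$$

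These give both linear bounds of Shi et al. whenever $M\le K$ or $\omega\ge1$. Appendix C gives the parameters and the proofs.

### 5.3 Upper Bound Under General Function Approximation

**Theorem 4 (Main theorem).** *Let $\ell_T=\log(2N_T/\delta)\log K$ and $\ell_P=\log(2N_P/\delta)\log K$. For any link and any feedback satisfying (2), with probability at least $1-2\delta$, Algorithm 1 satisfies*
$$
\operatorname{Reg}(K)\le C\Big(\sqrt{d_TK\ell_T/M}+(1+\omega)\,d_T\log K+\sqrt{d_PHK\ell_P}\Big),
$$
*where $C$ is an absolute constant.*

This gives (1), without the terms $\omega d_P$ and $HK\epsilon$, whenever $\omega\ge1$ or $Md_T\le K\log(N_T/\delta)$. Outside this range (1) can fail for every algorithm, by Proposition 1(c).

### 5.4 Unknown Imperfection Budget

**Corollary 5.** *If Algorithm 1 is run with any $\bar\omega\ge\omega$, then Theorems 2–4 hold with $\bar\omega$ in place of $\omega$.*

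Indeed, (2) remains true with $\bar\omega$.

## 6 Conclusion and Future Work

Clipping at level $\alpha$ limits the effect of imperfection on a test to $O(\alpha\omega)$. The eluder count multiplies this by $O(d\log K/\alpha)$, which leaves $O(d\omega\log K)$. The same budget absorbs the error of working with finite nets. Our algorithm searches over those nets, and we make no claim of computational efficiency. It would be useful to implement (3) with a regression oracle.

## Appendix A. Proof of Proposition 1

In (a)–(c), let $\sigma(z)$ be $\frac12+z$ truncated to $[0,1]$.

**(a)** Take $H=1$, one state, and actions $0,1,2$, with $\pi_0$ playing $0$. Let $\mathcal R$ consist of $R^*=(0,0.1,0.2)$ and $R'=(0,0.1,-0.2)$. Until action $2$ is played, both fit the data equally well. Break the tie in favor of $R'$.

RL-MSIP multiplies its comparison bonus by a factor $w^{\mathrm R}_{2,k}\le\frac12$ (their Appendix A.1). Its scores for the three actions are therefore $0.5$, $0.6$, and at most $0.3+\frac12(0.4)=0.5$. It plays action $1$ forever and has regret $K/10$.

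**(b)** Take $H=2$, $n=8K$, $\mathcal S=\{1,\dots,n\}\times\{0,1\}$ and $\mathcal A=\{0,1\}^n$. For $z\in\{0,1\}^n$, let $P^z$ send every state–action pair to $(i,z_i)$ with $i$ uniform. The reward is known: if $s_2=(i,v)$, it equals $\frac12\mathbf 1\{a_1(i)=v\}$. For fixed $(P,V)$, the prediction does not depend on $(s,a)$. The displayed definition thus gives $d_P\le2$ and $\log N_P=O(\log K)$.

Now draw $z$ uniformly. An episode reveals at most four coordinates, even if terminal states are shown, so at least half remain unseen. In each episode the learner therefore has $a_1(i)\ne z_i$ with probability at least $\frac14$, whereas the action $z$ never errs. The expected regret is at least $K/8$.

**(c)** Take $H=1$ and actions $0,\dots,2K$, with $\pi_0$ playing $0$. Let $R^*(a)=\frac12\mathbf 1\{a=i\}$, where $i$ is uniform in $\{1,\dots,2K\}$. All labels are fair coins until $i$ is played. With probability at least $\frac12$ it is never played, so the expected regret is at least $K/4$ for every $M$.

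Here $N_T\le4K^2$. Also $d_T\le(2K+1)^2$, because an eluder sequence cannot repeat a point. For $M=K^2$, the bound (1) is $\tilde O(\sqrt K)$.

**(d)** Normalized random sign vectors give unit vectors $v_1,\dots,v_{2K}$ in dimension $O(\log K)$ with $|\langle v_a,v_{a'}\rangle|\le\frac12$ for $a\ne a'$. Put $\phi_R(0)=0$, $\phi_R(a)=v_a$ and $\theta^*=v_i$. Choose a symmetric, nondecreasing, $1$-Lipschitz link with $\sigma=\frac12$ on $[-\frac12,\frac12]$ and $\sigma(1)=1$. This reproduces the feedback and regret of (c) with $\tilde d_T=O(\log K)$. ∎

## Appendix B. Proof of Theorem 4

We use two classical facts.

- *Hoeffding's lemma:* a centered variable $\xi$ with range of length at most one satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Ville's inequality:* a nonnegative supermartingale started at $1$ ever exceeds $t$ with probability at most $1/t$.

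### B.1 Step A: Prediction Error of the Clipped Test

**Lemma 6.** *In the setting of (3), suppose that $y_i=\bar f(x_i)+c_i+\xi_i$ for a fixed $\bar f\in\mathcal F$, with $\sum_i|c_i|\le W$. Suppose that, for some filtration $(\mathcal G_i)$, the input $x_i$ is $\mathcal G_{i-1}$-measurable, $\xi_i$ is $\mathcal G_i$-measurable, and $\mathbb E[e^{\lambda\xi_i}\mid\mathcal G_{i-1}]\le e^{\lambda^2/(8\mu)}$ for all $\lambda$.*

*Then, with probability at least $1-\delta/2$, we have $\bar f\in\mathcal C_k$ for all $k$, and every sequence $f_k\in\mathcal C_k$ satisfies*
$$
\sum_{k=1}^K\ \sum_{i\in\text{batch }k}|f_k(x_i)-\bar f(x_i)|\le5\sqrt{dbK\iota\log K/\mu}+8dW\log K+2db.
$$

**Proof.** Let $\rho(z)=z\psi(z)=\min\{z^2,\alpha|z|\}$, and note that $\psi^2\le\rho$.

*Concentration.* Fix $f\in\mathcal F$, and write $g=f-\bar f$ and $\psi_i=\psi(g(x_i))$. Taking $\lambda=2\mu\psi_i$ shows that
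$$\exp\Big(\mu\sum_{i\le t}\big(2\psi_i\xi_i-\tfrac12\psi_i^2\big)\Big)$$
is a supermartingale in $t$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ it stays at most $e^\iota$ for every $f$. On this event, for all $f$ and $k$,
$$
S_k(f,\bar f)=\sum_{i\le b(k-1)}\psi_i\big(g(x_i)-2c_i-2\xi_i\big)\ \ge\ \frac12\sum_{i\le b(k-1)}\rho(g(x_i))-\beta .
$$
By antisymmetry, $S_k(\bar f,f)\le\beta$ for all $f$, so $\bar f\in\mathcal C_k$. If $f\in\mathcal C_k$, then $S_k(f,\bar f)\le\beta$, and the same inequality gives

$$
\sum_{i\le b(k-1)}\rho\big(f(x_i)-\bar f(x_i)\big)\le4\beta. \tag{4}
$$

*Counting.* For $i$ in batch $k$, put $g_i=f_k-\bar f$ and $e_i=|g_i(x_i)|$. Fix $u\ge\alpha$, and start with a row of empty bins. Take the indices with $e_i>u$ in increasing order. Put each $i$ in the first bin whose current members $j$ satisfy $\sum_j g_i(x_j)^2\le u^2$. Then $x_i$ is $u$-independent of its predecessors in that bin. Since $u\ge1/K$, every bin holds at most $d$ indices.

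A bin skipped by $i$ has $\sum_j g_i(x_j)^2>u^2$. Since $\rho(z)\ge(\alpha/u)\min\{z^2,u^2\}$, it also has $\sum_j\rho(g_i(x_j))\ge\alpha u$. By (4), at most $4\beta/(\alpha u)$ skipped bins consist entirely of indices from earlier batches. At most $b-1$ skipped bins contain an index from the batch of $i$. So at most $b+4\beta/(\alpha u)$ bins are ever used, and
$$\#\{i:e_i>u\}\le d\Big(b+\frac{4\beta}{\alpha u}\Big).$$

For $u<\alpha$, bound the count by $bK$. As $e_i\le1$ and $\alpha\ge1/K$,
$$
\sum_ie_i=\int_0^1\#\{i:e_i>u\}\,du\le bK\alpha+db+\frac{4d\beta}{\alpha}\log K .
$$
Substituting $\beta/\alpha=\iota/(\mu\alpha)+2W$ and the value of $\alpha$ gives the claim. ∎

### B.2 Step B: From Prediction Error to Utility

**Lemma 7.** *Let $x_1,\dots,x_J$ be the probes of $(\pi,q,P)$ along rollouts of $\pi$ and $\pi_0$ under $P^*$. Then*
$$
L(\pi,q,P)-L^\pi=\mathbb E\Big[(q-q^*)(\tau,\tau_0)+\sum_{j=1}^J(f_P-f_{P^*})(x_j)\Big].
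$$

**Proof.** Let $U_j$ be the mean of $q(\tau,\tau_0)$ when the first $j$ transitions use $P^*$ and the others use $P$. Conditioning on everything before transition $j$ gives $U_{j-1}=\mathbb Ef_P(x_j)$ and $U_j=\mathbb Ef_{P^*}(x_j)$. The sum therefore telescopes to $U_0-U_J=L(\pi,q,P)-L(\pi,q,P^*)$. The remaining term has mean $L(\pi,q,P^*)-L^\pi$. ∎

### B.3 Conclusion

Fix net points $\bar q\in\mathcal Q^\circ$ and $\bar P\in\mathcal P^\circ$ with $\|\bar q-q^*\|_\infty\le2/K$ and $\|f_{\bar P}-f_{P^*}\|_\infty\le2/K$. In each stream, let $\mathcal G_{i-1}$ contain everything generated before the $i$th response is drawn, and let $\xi_i=y_i-\mathbb E[y_i\mid\mathcal G_{i-1}]$. Lemma 6 applies to both streams:

- *Comparisons, with $\bar f=\bar q$.* By (2), the biases total at most $\omega+2$. The noise is an average of $M$ conditionally independent centered Bernoulli variables, so Hoeffding's lemma gives $\mu=M$.
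- *Transitions, with $\bar f=f_{\bar P}$.* Each probe $x$ is determined before the next state is drawn. The response lies in $[0,1]$ and has conditional mean $f_{P^*}(x)$, however the policy was chosen. So $\mu=1$, and the biases total at most $JK\cdot2/K=2J$.

Both conclusions of Lemma 6 thus hold on an event $\mathcal E$ of probability at least $1-\delta$. Define the prediction error in episode $k$ by
$$
z_k=|q_k-\bar q|(\tau_k,\tau_{k,0})+\sum_{j=1}^J|f_{P_k}-f_{\bar P}|(x_{k,j})\in[0,D],\qquad D=J+1.
$$
Let $\mathbb E_k$ denote expectation given the past and $(\pi_k,q_k,P_k)$. On $\mathcal E$, the pair $(\bar q,\bar P)$ is feasible in Step 3. Applying Lemma 7, then optimism, then Lemma 7 again gives

$$
L^*\le\sup_\pi L(\pi,\bar q,\bar P)+\frac{2D}K\le L(\pi_k,q_k,P_k)+\frac{2D}K\le L^{\pi_k}+\mathbb E_kz_k+\frac{4D}K. \tag{5}
$$

Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E_ke^{-z_k/D}\le e^{-\mathbb E_kz_k/(2D)}$. Hence $\exp\big(\sum_{k\le t}(\frac12\mathbb E_kz_k-z_k)/D\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
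$$\sum_k\mathbb E_kz_k\le2\sum_kz_k+2D\log(1/\delta).$$
Summing (5) now shows that, with probability at least $1-2\delta$, both $\mathcal E$ and the following bound hold:

$$
\operatorname{Reg}(K)\le2\sum_kz_k+2D\log(1/\delta)+4D. \tag{6}
$$

Lemma 6 bounds the two parts of $\sum_kz_k$. As $D\le2H$,
$$
\operatorname{Reg}(K)=O\Big(\sqrt{d_TK\ell_T/M}+(1+\omega)d_T\log K+\sqrt{d_PHK\ell_P}+d_PH\ell_P\Big).
$$
Finally, $\operatorname{Reg}(K)\le K$, so the last term can be replaced by $\min\{K,d_PH\ell_P\}\le\sqrt{d_PHK\ell_P}$. This proves Theorem 4. ∎

## Appendix C. Specialization to Linear Function Approximation

Consider the class $\{x\mapsto g(\langle\phi(x),\theta\rangle):\theta\in\mathbb R^p,\ \|\theta\|_2\le B\}$, where $\|\phi\|_2\le2$ and $0<\kappa\le g'\le\Lambda$ on the range of the inner products. Put $r=\Lambda/\kappa$. Russo and Van Roy (2013) show that its eluder dimension at scale $1/K$ is $O\big(pr^2\log(r(2+B\Lambda K))\big)$. Covering the parameter ball gives every subclass a $2/K$-net of log-size $O(p\log(2+B\Lambda K))$.

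For comparisons, take $g=\sigma$ and $\phi=\phi_R(\tau)-\phi_R(\tau_0)$. We may then run the test with $d,\log N=\tilde O(\tilde d_T)$. If $P^*$ is known, $z_k$ has no transition terms and (6) holds with $D=1$. Lemma 6 gives Theorem 2.

For transitions, take $g(z)=z$ and $\phi(s,a,V)=\sum_{s'}\phi_P(s,a,s')V(s')$. At each stage, choose a net of the valid kernels and run a separate test with
$$d,\log N=\tilde O(\tilde d_P),\qquad (b,\mu,W)=(2,1,4),$$
and with $\delta/H$ in place of $\delta$. Let $\mathcal P_k$ be the product of the resulting sets. By Lemma 6 and a union bound, with probability at least $1-\delta/2$, every stage retains its net point near $P_h^*$ and contributes $\tilde O(\tilde d_P\sqrt K)$ to $\sum_kz_k$. The derivation of (6) is unchanged, and summing over the stages gives Theorem 3. ∎
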